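\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\newtheorem{asume}[teo]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\B}{\mathcal B}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ba}{\overline{\alpha}}
\newcommand{\bs}{\overline{s}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Nonlinear Forward-Backward beyond the critical inertia]{Nonlinear Forward-Backward with a Constant Step-Size: Cancellation Beyond the Critical Inertia and Sharp Criteria}
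\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The relaxed and inertial Nonlinear Forward-Backward (NFB) algorithm is known to converge weakly for certain monotone inertial sequences whose limit lies strictly below a critical value. We show that, when the step-size is constant, iterations below this value compensate for iterations above it. The relevant quantity is a signed cumulative excess $E_n$. We prove that $\sum_n n^{-2}(\max_{k\le n}E_k)^2<+\infty$ is necessary for convergence on all problems, however irregular the inertial sequence is. For affine kernels it is also sufficient, under a bound on the oscillation of the sequence; a stronger bound handles nonlinear kernels. We deduce exact criteria for monotone sequences, for decreasing sequences with oscillating perturbations, and for periodic sequences near the critical value. Some of the admissible sequences have a mean above the critical value and produce divergence if the step-size is allowed to vary. The counterexample behind the necessary condition has a fixed step-size and fixed operators, and in general it cannot be affine.

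\bigskip
\noindent\textbf{Keywords.} {\it Operator splitting, monotone inclusion, warped resolvent, inertial methods, critical parameters}

\bigskip
\noindent 2020 {\it Mathematics Subject Classification.} 47H05, 47J25, 65K15, 90C25
\end{abstract}

\maketitle

\section{Introduction}
This article asks how much inertia the Nonlinear Forward-Backward algorithm (NFB) \cite{BuiC,Gis} can carry when its step-size is held constant. The algorithm addresses the following inclusion.

\begin{pro}
Given a maximally monotone operator $A$ and a cocoercive operator $C$ on a real Hilbert space $\HH$, such that $A+C$ has a zero,
\begin{equation}
\text{find } x\in\HH \text{ such that } 0\in Ax+Cx.
\end{equation}
\end{pro}

Maul\'en, Rold\'an, and Vega \cite{MRV} equipped NFB with inertia and relaxation. For a metric $S$ and kernels $M_n\colon\HH\to\HH$, their method reads
\begin{equation}\label{eq:alg}
(\forall n\in\N)\quad
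\left\lfloor\begin{array}{l}
y_n=z_n+\alpha_n(z_n-z_{n-1}),\\
x_n=(M_n+A)^{-1}(M_n-C)y_n,\\
z_{n+1}=y_n-\lambda_n\gamma_nS^{-1}(M_ny_n-M_nx_n).
\end{array}\right.
\end{equation}
Different kernels produce different splitting methods.
\begin{itemize}
\item \underline{\textbf{Forward-Backward}} (FB) corresponds to $M_n=S/\gamma$. With a primal-dual metric $S$, this includes the Chambolle--Pock and Condat--V\~u algorithms.
\item \underline{\textbf{Forward-Backward-Half-Forward}} (FBHF) \cite{BD} corresponds to $S=\Id$ and $M_n=\Id/\gamma-D$, where $D$ is a monotone and Lipschitz summand of $A$. For $C=0$ it is Tseng's Forward-Backward-Forward method (FBF) \cite{Tseng}.
\item \underline{\textbf{Forward-Primal-Dual-Half-Forward}} (FPDHF) \cite{Rol} combines the two constructions.
\end{itemize}

The study of inertia for monotone inclusions began with Alvarez and Attouch \cite{AA}, who treated the proximal algorithm with nondecreasing parameters and $\sup_n\alpha_n<1/3$. Analogous bounds were found for FB \cite{LP}, for FBF \cite{BSV}, and for Krasnosel'ski\u{\i}--Mann iterations \cite{MFP}. In each case the step-size and the relaxation determine a number $\rho>0$, and the inertia must stay below the \emph{critical value} $\ba\in\,]0,1[$ defined by
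\begin{equation}\label{eq:crit}
\ba(1+\ba)=\rho(1-\ba)^2.
\end{equation}
Attouch and Cabot \cite{AC1,AC2} allow nonmonotone sequences, under inequalities that also contain a fixed margin. Inertia applied at every other iteration is studied in \cite{IH}. For NFB, the main result of \cite{MRV} (Theorems~3.7 and~3.9 there) gives weak convergence when $\alpha_n\to\alpha<\ba$ and $(\alpha_n)_{n\in\N}$ is either nondecreasing, or decreasing with $\sum_n(\alpha_n-\alpha)<+\infty$. The later works \cite{MR,PR} extend warped resolvent methods to inexact evaluations and to nonmonotone operators, without the inertial step in \eqref{eq:alg}.

The proof in \cite{MRV} compares each iterate with a solution. When the step-size is constant, as it is in all the particular cases and experiments of \cite{MRV}, one can also compare consecutive iterates. We show that this changes the condition for convergence. Define
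\begin{equation}\label{eq:st}
s_0=0,\qquad s_{n+1}=1+\alpha_ns_n,\qquad t_n=1+\alpha_n+\alpha_n\alpha_{n+1}+\cdots,
\end{equation}
and
\begin{equation}\label{eq:excess}
e_n=t_{n+1}\big(\alpha_n(1+\alpha_n)s_n^2-\rho\big),\qquad E_n=\sum_{k<n}e_k,\qquad E_n^*=\max_{0\le k\le n}E_k.
\end{equation}
To first order, the \emph{cumulative excess} $E_n$ is a positive multiple of the signed sum $\sum_{k<n}(\alpha_k-\ba)$, up to a bounded term. Our criterion is
\begin{equation}\label{eq:N}
\sum_{n\ge1}\Big(\frac{E_n^*}{n}\Big)^2<+\infty.
\end{equation}

Our contributions are the following.
\begin{itemize}
\item With a constant step-size, \eqref{eq:N} and a bound on the oscillation of $(\alpha_n)_{n\in\N}$ imply weak convergence (Theorem~\ref{teo:main}). For affine kernels this covers, for instance, $\alpha_n=\ba+n^{-1/3}\sin\sqrt n$.
\item Condition \eqref{eq:N} is necessary for every nonnegative sequence with $\limsup\alpha_n<1$, and for every constant step-size and relaxation in the range of \cite{MRV} (Theorem~\ref{teo:nec}).
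\item The two results yield exact criteria for four classes of sequences (Corollary~\ref{cor:exact}). For the monotone sequences considered in \cite{MRV}, the criterion is $\sum_n(\alpha_n-\ba)_+^2<+\infty$. Its sufficiency holds in the full setting of \cite{MRV} and contains both weak convergence theorems of that article (Theorem~\ref{teo:general}).
\item Theorem~\ref{teo:main} is false for variable step-sizes (Remark~\ref{rem:two}), and Theorem~\ref{teo:nec} is false for affine problems (Proposition~\ref{prop:affine}).
\end{itemize}

Several ingredients come from earlier work. The one-step estimate and the constants $\psi_n$ below are those of \cite{MRV}. The weights $t_n$ are due to Attouch and Cabot \cite{AC1,AC2}, and a second-difference term is retained in the energy estimate of \cite{MFP}. Bauschke and Tung \cite{BT} built counterexamples from a curve of unit vectors with a translation-invariant kernel, and our construction starts from that idea.

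Section~\ref{sec:pre} collects notation and lemmas. Section~\ref{sec:main} proves sufficiency, necessity, and the exact criteria, in this order. Section~\ref{sec:cases} specializes them to the methods listed above, and Section~\ref{sec:concl} states what remains open.

\section{Preliminaries and Notation}\label{sec:pre}
We write $\scal{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and the norm of a real Hilbert space $\HH$, and $a_+=\max\{a,0\}$. Our terminology for monotone operators is that of \cite{BC}. Let $S$ be a bounded, linear, self-adjoint, strongly monotone operator and set $\|x\|_S^2=\scal{x}{Sx}$. An operator $T\colon\HH\to\HH$ is $\beta$-cocoercive, respectively $\zeta$-Lipschitz, with respect to $S$ if, for all $x$ and $y$,
\[
\scal{x-y}{Tx-Ty}\ge\beta\|Tx-Ty\|_{S^{-1}}^2,\qquad\text{respectively}\qquad\|Tx-Ty\|_{S^{-1}}\le\zeta\|x-y\|_S.
\]
The value $\beta=+\infty$ stands for $T=0$. We shall use the identity
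\begin{equation}\label{eq:id}
\|ax+(1-a)y\|^2=a\|x\|^2+(1-a)\|y\|^2-a(1-a)\|x-y\|^2\qquad(a\in\R).
\end{equation}
The letters $c$ and $K$ denote positive constants that may change from line to line.

\begin{lem}[{\cite[Lemma~5.31]{BC}}]\label{lem:fejer}
Let $(a_n)$, $(b_n)$, and $(\delta_n)$ be nonnegative sequences with $\sum_n\delta_n<+\infty$ and $a_{n+1}\le(1+\delta_n)a_n-b_n$. Then $(a_n)$ converges and $\sum_nb_n<+\infty$.
\end{lem}

\begin{lem}[see \cite{BC}]\label{lem:ext}
Every monotone subset of $\HH\times\HH$ lies in the graph of a maximally monotone operator. Every $\beta$-cocoercive map $T$ on a subset of $\HH$ has a $\beta$-cocoercive extension to $\HH$.
\end{lem}

The second assertion is the Kirszbraun--Valentine theorem applied to $\Id-2\beta T$. The next lemma rewrites \eqref{eq:N} in the form needed for the convergence proof.

\begin{lem}\label{lem:hardy}
Condition \eqref{eq:N} holds if and only if there are nonnegative sequences $(\eta_n)$ and $(W_n)$ such that
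\begin{equation}\label{eq:W}
\sum_{n\in\N}\eta_n^2<+\infty\qquad\text{and}\qquad(\forall n\in\N)\quad e_n\le\eta_n+W_n-W_{n+1}.
\end{equation}
In that case, they can be chosen so that $W_n=\sum_{k<n}\eta_k-E_n$.
\end{lem}
\begin{proof}
By Hardy's inequality \cite{HLP}, the Ces\`aro operator and its adjoint are bounded on $\ell^2$. If \eqref{eq:W} holds, then $E_n^*\le W_0+\sum_{k<n}\eta_k$, which gives \eqref{eq:N}. Conversely, under \eqref{eq:N}, the sequence $\eta_n=\sum_{k>n}E_k^*/(k(k+1))$ is square-summable and $\sum_{k<n}\eta_k\ge n\eta_{n-1}\ge E_n^*$. Hence the stated $W_n$ is nonnegative.
\end{proof}

The last lemma is used only in the counterexample. Let $\mathbb D=\{\xi\in\mathbb C: |\xi|<2\}$ and let $\mu$ be the measure $(1-\xi)^2d\xi$ on $[0,1]$.

\begin{lem}\label{lem:osc}
There are absolute constants $\delta_0,c,K>0$ with the following property. Let $\tau\ge1$, let $p$ and $f$ be holomorphic on $\mathbb D$ with $|p|\le\delta_0$ and $|f|\le1$, and suppose that $\Gamma(\xi)=\exp\big(i\tau(\xi+\xi^2p(\xi))\big)$ satisfies $|\Gamma|\le5/4$ on $[0,1]$. Then
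\[
\Big|\int\xi^2f\,\Gamma\,d\mu\Big|\le K\tau^{-3},\qquad\int\xi\im\Gamma\,d\mu\ge c\tau^{-3},\qquad\int\xi^2(1-\re\Gamma)\,d\mu\ge c.
\]
\end{lem}
\begin{proof}
Set $\phi=\xi+\xi^2p$. For a bounded holomorphic function $F$ on $\mathbb D$, put $F_0=F/\phi'$ and $F_{k+1}=F_k'/\phi'$ on $[0,1]$. Four integrations by parts and Cauchy's estimates give
\[
\int_0^1F\,\Gamma\,d\xi=\sum_{k=0}^2\Big(\frac i\tau\Big)^{k+1}\big(F_k(0)-F_k(1)\Gamma(1)\big)+O\big(\tau^{-4}\sup\nolimits_{\mathbb D}|F|\big).
\]
For $F=\xi^2(1-\xi)^2f$, the terms with $k\le1$ vanish, which proves the first estimate. For $F=\xi(1-\xi)^2$, we have $F_0(0)=F_0(1)=F_1(1)=0$, $F_1(0)=1$, $F_2(0)=-4+O(\delta_0)$, and $F_2(1)=2+O(\delta_0)$. Hence
\[
\int\xi\im\Gamma\,d\mu=\tau^{-3}\big(4+2\re\Gamma(1)+O(\delta_0)+O(\tau^{-1})\big).
\]
This proves the second estimate for $\tau$ larger than an absolute constant $\tau_0$. After enlarging $\tau_0$, the third one follows in that range from the first.

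For $\tau\in[1,\tau_0]$, we have $\Gamma=e^{i\tau\xi}+O(\delta_0)$, so it suffices to check that both integrals are positive when $p=0$. This is clear for the third. The second equals $2\tau^{-4}(\tau(2+\cos\tau)-3\sin\tau)$. It is positive because $\tau-3\sin\tau/(2+\cos\tau)$ vanishes at $0$ and has derivative $(1-\cos\tau)^2/(2+\cos\tau)^2$.
\end{proof}

\section{Inertial Nonlinear Forward-Backward beyond the critical value}\label{sec:main}
We work with the following metric version of the inclusion.

\begin{pro}\label{pro:main}
Let $S$ be as in Section~\ref{sec:pre}, let $A\colon\HH\to2^\HH$ be maximally monotone, and let $C\colon\HH\to\HH$ be $\beta$-cocoercive with respect to $S$, where $\beta\in\,]0,+\infty]$. Assuming that $A+C$ has a zero, find one.
\end{pro}

Our first assumption describes the setting of \cite{MRV}. The second one fixes the scalar parameters, but not the kernels.

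\begin{asume}\label{as:1}
For every $n\in\N$, the operator $\gamma_nM_n-S$ is $\zeta_n$-Lipschitz with respect to $S$. Moreover, $\inf_n\gamma_n>0$, $\inf_n\lambda_n>0$, and $\sup_n\zeta_n<1$. Let $\nu_n\in\{0,2\zeta_n\}$, the value $0$ being allowed only if $S-\gamma_nM_n$ is monotone. There is $\rho>0$ such that, for every $n\in\N$,
\[
\varepsilon_n:=\frac{\gamma_n}{2\beta}<1-\zeta_n^2\qquad\text{and}\qquad(1+\rho)\lambda_n\le\psi_n:=\frac{2-\varepsilon_n+\nu_n}{1+\zeta_n^2+\nu_n}.
\]
\end{asume}

\begin{asume}\label{as:2}
Assumption~\ref{as:1} holds with $(\gamma_n,\lambda_n,\zeta_n,\nu_n,\varepsilon_n,\psi_n)\equiv(\gamma,\lambda,\zeta,\nu,\varepsilon,\psi)$ and $\rho=\psi/\lambda-1>0$.
\end{asume}

\begin{algo}\label{algo}
Choose $(z_{-1},z_0)\in\HH^2$ and a nonnegative sequence $(\alpha_n)_{n\in\N}$ with $\limsup\alpha_n<1$, and iterate \eqref{eq:alg}.
\end{algo}

\begin{rem}
The iteration is well defined, since $M_n+A$ is maximally monotone and strongly monotone. Passing to the inner product $\scal{\cdot}{S\,\cdot}$ and to the operators $S^{-1}A$, $S^{-1}C$, and $S^{-1}M_n$ preserves the iterates, the assumptions, and the weak topology. We therefore take $S=\Id$ in the rest of this section.
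\end{rem}

The products $\alpha_k\cdots\alpha_{n-1}$ decay geometrically in $n-k$. Hence the sequences in \eqref{eq:st} are bounded, $t_n=1+\alpha_nt_{n+1}$, and there is a unique bounded sequence $(q_n)$, which is nonnegative, such that
\[
q_n=\alpha_n(1+\alpha_n)s_nt_{n+1}+\alpha_nq_{n+1}.
\]
With $\ba$ as in \eqref{eq:crit} and $\bs=1/(1-\ba)$, set, for $n\ge1$,
\[
\widehat\alpha_n=1-\frac1{s_n},\qquad\widehat e_n=q_{n+1}-\rho t_{n+1},\qquad\omega_n=|s_n-\bs|+|s_{n+1}-\bs|.
\]
Direct substitution gives
\begin{gather}
s_{n+1}-\bs=\ba(s_n-\bs)+(\alpha_n-\ba)s_n,\qquad t_n-\bs=\ba(t_{n+1}-\bs)+(\alpha_n-\ba)t_{n+1},\label{eq:dev}\\
\widehat e_n=e_n+s_{n+1}q_{n+1}-s_nq_n,\qquad\widehat e_{n-1}=\alpha_n(1+\alpha_n)s_nt_{n+1}-\rho+\alpha_n\widehat e_n.\label{eq:ehat}
\end{gather}
By \eqref{eq:dev}, $|\alpha_n-\ba|\le\omega_n\le K\ba^{\,n}+K\sum_{k\le n}\ba^{\,n-k}|\alpha_k-\ba|$. Thus $\omega_n$ measures the recent deviation of the inertia from $\ba$.

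For the iterates of Algorithm~\ref{algo} and a solution $z$, we write
\[
v_n=z_n-z_{n-1},\qquad g_n=z_{n+1}-y_n,\qquad\sigma_n=\|y_n-z\|^2-\|z_{n+1}-z\|^2-\rho\|g_n\|^2.
\]
The following proposition contains all that we need about the operators. Its first and third assertions follow the arguments of \cite{MRV}.

\begin{prop}\label{prop:step}
In the context of Problem~\ref{pro:main} and Assumption~\ref{as:1}, the following hold.
\begin{enumerate}
\item\label{s1} For every $n\in\N$, $\sigma_n\ge0$.
\item\label{s2} Suppose that Assumption~\ref{as:2} holds and set
\[
I_n=2\scal{g_{n+1}-g_n}{v_{n+2}}+(\rho-1)\|g_{n+1}-g_n\|^2.
\]
If $M_n\equiv M$ is affine, then $I_n\le0$. If $\nu=2\zeta$, then $I_n\le K(\|g_{n+1}-g_n\|^2+\sigma_n+\sigma_{n+1})$, where $K$ depends only on $(\rho,\zeta,\varepsilon)$.
\item\label{s3} Suppose that $(z_n)$ is bounded, that $g_n\to0$ and $v_n\to0$, and that $\|z_n-z\|^2-\|z_n-z'\|^2$ converges for all solutions $z$ and $z'$. Then $(z_n)$ converges weakly to a solution.
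\end{enumerate}
\end{prop}
\begin{proof}
Set $u_n=\gamma_n(M_ny_n-M_nx_n)$, so that $g_n=-\lambda_nu_n$. Consider two triples $(y,x,u)$ satisfying $u/\gamma_n-Cy\in Ax$; examples are $(y_n,x_n,u_n)$ and $(z,z,0)$. Denote their differences by $\Delta$ and put $d=\Delta y-\Delta x$. Monotonicity, cocoercivity, and Young's inequality give $2\scal{\Delta u}{\Delta x}\ge2\gamma_n\scal{\Delta(Cy)}{\Delta y-d}\ge-\varepsilon_n\|d\|^2$, that is,
\begin{equation}\label{eq:basic}
2\scal{\Delta u}{\Delta y}\ge2\scal{\Delta u}{d}-\varepsilon_n\|d\|^2.
\end{equation}
Suppose in addition that
\begin{equation}\label{eq:kernel}
\|\Delta u-d\|\le\zeta_n\|d\|\qquad\text{and}\qquad2\scal{\Delta u-d}{d}\le\nu_n\|d\|^2.
\end{equation}
Then $Q:=(1+\zeta_n^2+\nu_n)\|d\|^2-\|\Delta u\|^2$ is nonnegative, and \eqref{eq:basic} yields
\begin{equation}\label{eq:psi}
2\scal{\Delta u}{\Delta y}\ge\|\Delta u\|^2+(1-\zeta_n^2-\varepsilon_n)\|d\|^2=\psi_n\|\Delta u\|^2+(\psi_n-1)Q,
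\end{equation}
where $\psi_n>1$.

\eqref{s1} The triples $(y_n,x_n,u_n)$ and $(z,z,0)$ satisfy \eqref{eq:kernel}. Hence
\begin{equation}\label{eq:slack}
\sigma_n=2\lambda_n\scal{u_n}{y_n-z}-(1+\rho)\lambda_n^2\|u_n\|^2\ge\lambda_n(\psi_n-1)Q\ge0.
\end{equation}

\eqref{s2} Since the step-size is constant, we may use the triples of indices $n+1$ and $n$. As $v_{n+2}=\Delta y-\lambda\Delta u$, we have $I_n=\lambda(\psi\|\Delta u\|^2-2\scal{\Delta u}{\Delta y})$. If $M$ is affine, then $\Delta u$ is the image of $d$ under the linear part of $\gamma M$. Thus \eqref{eq:kernel} holds, and \eqref{eq:psi} gives $I_n\le0$.

Now let $\nu=2\zeta$ and put $d_n=y_n-x_n$. By \eqref{eq:slack},
\[
\|u_n-(1+\zeta)d_n\|^2\le2\zeta\big(\zeta\|d_n\|^2-\scal{u_n-d_n}{d_n}\big)\le\zeta\big((1+\zeta)^2\|d_n\|^2-\|u_n\|^2\big)\le K\sigma_n.
\]
Therefore $\|d_{n+1}-d_n\|^2\le K(\|\Delta u\|^2+\sigma_n+\sigma_{n+1})$, and the claim follows from \eqref{eq:basic}.

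\eqref{s3} We have $u_n\to0$ and $(1-\zeta_n)\|y_n-x_n\|\le\|u_n\|$. Hence $x_n-z_n\to0$, and the vectors $u_n/\gamma_n+Cx_n-Cy_n\in(A+C)x_n$ tend to $0$. Since $A+C$ is maximally monotone, every weak cluster point of $(z_n)$ is a solution \cite[Corollary~25.5 and Proposition~20.38]{BC}. If $z$ and $z'$ are two such points, then $\scal{z_n}{z-z'}$ converges, which forces $z=z'$.
\end{proof}

We use two energies: $H_n$ controls the distance to $z$, and $P_n$ controls the residual. For $n\ge1$, set
\begin{gather}
r_n=g_n-v_n/s_n,\qquad D_n=\sigma_n+\|r_n\|^2,\qquad P_n=\|g_n\|^2+\ba^2\|r_n\|^2,\nonumber\\
H_n=\|z_n-z+(t_n-1)v_n\|^2+\big(q_n/s_n-t_n(t_n-1)\big)\|v_n\|^2.\label{eq:H}
\end{gather}

\begin{prop}\label{prop:energy}
In the context of Problem~\ref{pro:main} and Assumption~\ref{as:1}, for every $n\ge1$,
\begin{equation}\label{eq:energy}
H_{n+1}=H_n+\widehat e_n\|g_n\|^2-t_{n+1}\sigma_n-q_{n+1}\widehat\alpha_{n+1}\|r_n\|^2.
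\end{equation}
Suppose that $\limsup\omega_n<c_0$, where $c_0$ is small enough in terms of $\rho$. Then the following hold from an index that depends only on $(\alpha_n)$, $\rho$, and $c_0$.
\begin{enumerate}
\item\label{e1} With constants depending only on $\rho$,
\begin{gather}
|\widehat e_n|+|s_nq_n-\rho\bs^2|\le Kc_0,\label{eq:near}\\
cH_n\le\|z_n-z\|^2+\|v_n\|^2\le KH_n,\qquad D_n+\|g_n\|^2+H_{n+1}\le KH_n,\label{eq:coer}\\
H_{n+1}\le H_n+\widehat e_n\|g_n\|^2-cD_n,\label{eq:descent}\\
\|g_n\|^4\le KH_n(D_n+D_{n+1}).\label{eq:quartic}
\end{gather}
\item\label{e2} Suppose that Assumption~\ref{as:2} holds. If $M_n\equiv M$ is affine, then $P_{n+1}\le P_n+K\omega_{n+1}(D_n+D_{n+1})$. If $\nu=2\zeta$, then $P_{n+1}\le P_n+K(D_n+D_{n+1})$. Here $K$ depends only on $(\rho,\zeta,\varepsilon)$.
\end{enumerate}
\end{prop}
\begin{proof}
From $v_{n+1}=\alpha_nv_n+g_n$ we obtain
\begin{equation}\label{eq:r}
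v_{n+1}/s_{n+1}=g_n-\widehat\alpha_{n+1}r_n\qquad\text{and}\qquad g_{n+1}-g_n=r_{n+1}-\widehat\alpha_{n+1}r_n.
\end{equation}
Put $h_n=\|z_n-z\|^2$. Identity \eqref{eq:id} gives $H_n=h_n+(t_n-1)(h_n-h_{n-1})+q_n\|v_n\|^2/s_n$, as well as
\begin{align*}
h_{n+1}-h_n&=\alpha_n(h_n-h_{n-1})+\alpha_n(1+\alpha_n)\|v_n\|^2-\rho\|g_n\|^2-\sigma_n,\\
\|v_{n+1}\|^2/s_{n+1}&=\alpha_n\|v_n\|^2/s_n+\|g_n\|^2-\widehat\alpha_{n+1}\|r_n\|^2.
\end{align*}
Multiplying these equalities by $t_{n+1}$ and $q_{n+1}$, respectively, and adding them yields \eqref{eq:energy}.

\eqref{e1} By \eqref{eq:dev} and the definition of $q_n$, the vector $(\alpha_n,\widehat\alpha_n,s_n,t_n,q_n)$ is eventually within $Kc_0$ of $(\ba,\ba,\bs,\bs,\rho\bs)$. This gives \eqref{eq:near} and \eqref{eq:descent}. The coefficient of $\|v_n\|^2$ in \eqref{eq:H} is then close to $\rho-\ba\,\bs^2=\ba^2\bs^2>0$, which proves the first part of \eqref{eq:coer}. The second part follows from
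\[
\|z_{n+1}-z\|^2+\rho\|g_n\|^2+\sigma_n=\|y_n-z\|^2\le KH_n.
\]
Next, $\sigma_n=-2\scal{z_{n+1}-z}{g_n}+(1-\rho)\|g_n\|^2$, so
\[
\sigma_n-\sigma_{n+1}=2\scal{v_{n+2}}{g_n}+\scal{2(z_{n+2}-z)+(\rho-1)(g_n+g_{n+1})}{g_{n+1}-g_n}.
\]
By \eqref{eq:r}, both $g_{n+1}-g_n$ and $v_{n+2}-s_{n+2}g_n$ have norm at most $K(\|r_n\|+\|r_{n+1}\|)$. Since $\sigma_{n+1}\ge0$ and $s_{n+2}\ge1$, we deduce that
\[
2\|g_n\|^2\le\sigma_n+K\sqrt{H_n}\,(\|r_n\|+\|r_{n+1}\|).
\]
Squaring and using $\sigma_n\le KH_n$ gives \eqref{eq:quartic}.

\eqref{e2} Write $a=\widehat\alpha_{n+1}$, $b=\widehat\alpha_{n+2}$, and $d=g_{n+1}-g_n=r_{n+1}-ar_n$. By \eqref{eq:r}, $I_n/s_{n+2}=2\scal{d}{g_{n+1}-br_{n+1}}+(\rho-1)(1-b)\|d\|^2$. Equivalently,
\[
\|g_{n+1}\|^2-\|g_n\|^2-I_n/s_{n+2}=b\big(\|r_{n+1}\|^2-a^2\|r_n\|^2\big)-\rho(1-b)\|r_{n+1}-ar_n\|^2.
\]
We have $\|r_{n+1}-\ba r_n\|^2\ge(1-\ba)(\|r_{n+1}\|^2-\ba\|r_n\|^2)$. Hence, by \eqref{eq:crit}, the right-hand side is at most $\ba^2(\|r_n\|^2-\|r_{n+1}\|^2)$ when $a=b=\ba$. In general $|a-\ba|+|b-\ba|\le\omega_{n+1}$, so
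\[
P_{n+1}\le P_n+I_n/s_{n+2}+K\omega_{n+1}\big(\|r_n\|^2+\|r_{n+1}\|^2\big).
\]
Both claims now follow from Proposition~\ref{prop:step}\eqref{s2}.
\end{proof}

Assertion \eqref{e2} says that the residual can hardly grow. A negative excess at one iteration can therefore pay for a positive excess at a later one. The next theorem makes this precise.

\begin{teo}\label{teo:main}
In the context of Problem~\ref{pro:main} and Assumption~\ref{as:2}, there is $c_0>0$, depending only on $(\rho,\zeta,\varepsilon)$, with the following property. Suppose that \eqref{eq:W} holds for some nonnegative sequences $(\eta_n)$ and $(W_n)$, and that one of the following conditions is satisfied.
\begin{enumerate}
\item\label{m1} $M_n\equiv M$ is affine and $\limsup\omega_n(1+W_n)<c_0$.
\item\label{m2} $\nu=2\zeta$ and $\limsup(\omega_n+W_n)<c_0$. Here the kernels may be nonlinear and may depend on $n$.
\end{enumerate}
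Then the sequence $(z_n)_{n\in\N}$ generated by Algorithm~\ref{algo} converges weakly to a solution to Problem~\ref{pro:main}.
\end{teo}
\begin{proof}
Fix a solution $z$. All the inequalities below hold for large $n$, with constants $c$ and $K$ independent of $c_0$. With $K$ as in \eqref{eq:near}, set
\[
\widehat W_n=W_n+\rho\bs^2+Kc_0-s_nq_n\in[W_n,W_n+2Kc_0]\qquad\text{and}\qquad V_n=H_n+\widehat W_nP_n.
\]
By \eqref{eq:W} and \eqref{eq:ehat}, $\widehat W_{n+1}-\widehat W_n\le\eta_n-\widehat e_n$. Since $\eta_n\to0$, it follows that
\[
\widehat e_n\|g_n\|^2+(\widehat W_{n+1}-\widehat W_n)P_n\le\eta_n\|g_n\|^2+\ba^2(\eta_n-\widehat e_n)\|r_n\|^2\le\eta_n\|g_n\|^2+Kc_0D_n.
\]
Under either condition, Proposition~\ref{prop:energy}\eqref{e2} gives $\widehat W_{n+1}(P_{n+1}-P_n)\le Kc_0(D_n+D_{n+1})$. Together with \eqref{eq:descent}, these estimates yield
\begin{equation}\label{eq:V}
V_{n+1}\le V_n+\eta_n\|g_n\|^2-cD_n+Kc_0(D_n+D_{n+1}).
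\end{equation}
By \eqref{eq:quartic} and Young's inequality, $\eta_n\|g_n\|^2\le c_0(D_n+D_{n+1})+K\eta_n^2H_n/c_0$. Hence, with $\delta=(K+1)c_0$,
\[
V_{n+1}-\delta D_{n+1}\le V_n-\delta D_n-(c-2\delta)D_n+K\eta_n^2H_n/c_0.
\]
In view of \eqref{eq:coer}, we can fix $c_0$ so small that $2\delta<c$ and $\delta D_n\le H_n/2$. Then $H_n\le2(V_n-\delta D_n)$, and Lemma~\ref{lem:fejer} shows that $\sum_nD_n<+\infty$ and that $(V_n)$ converges. In particular, $(H_n)$ and $(z_n)$ are bounded. Now \eqref{eq:quartic} gives $g_n\to0$, whence $v_n=s_n(g_n-r_n)\to0$.

The difference $V_n-H_n$ does not depend on $z$. By \eqref{eq:H}, the values of $V_n$ at two solutions $z$ and $z'$ therefore differ by $\|z_n-z\|^2-\|z_n-z'\|^2+o(1)$. We conclude by Proposition~\ref{prop:step}\eqref{s3}.
\end{proof}

If no cancellation is needed, the second energy can be dropped and all the parameters may vary.

\begin{teo}\label{teo:general}
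In the context of Problem~\ref{pro:main} and Assumption~\ref{as:1}, suppose that $(\alpha_n)_{n\in\N}$ converges and that $\sum_n(\alpha_n-\ba)_+^2<+\infty$. Then the sequence $(z_n)_{n\in\N}$ generated by Algorithm~\ref{algo} converges weakly to a solution to Problem~\ref{pro:main}.
\end{teo}
\begin{proof}
Let $\alpha=\lim\alpha_n\le\ba$. Suppose first that $\alpha=\ba$, so that $\omega_n\to0$. By \eqref{eq:dev}, $(s_n-\bs)_+$ and $(t_n-\bs)_+$ are square-summable. So is $(\alpha_n(1+\alpha_n)s_nt_{n+1}-\rho)_+$ and hence, by \eqref{eq:ehat}, so is $\eta_n:=(\widehat e_n)_+$. By \eqref{eq:descent}, inequality \eqref{eq:V} holds with $V_n=H_n$, and the rest of the preceding proof applies unchanged.

Suppose now that $\alpha<\ba$. Then $\widehat e_n$ has a negative limit, and the coefficient of $\|v_n\|^2$ in \eqref{eq:H} tends to $\alpha^2/(1-\alpha)^2\ge0$. Moreover, $\|v_{n+1}\|^2\le\alpha_n\|v_n\|^2+\|g_n\|^2/(1-\alpha_n)$ for large $n$. Take $\delta>0$ small and set $V_n=H_n+\delta\|v_n\|^2$. By \eqref{eq:energy}, for large $n$,
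\[
V_n\ge c\|z_n-z\|^2\qquad\text{and}\qquad V_{n+1}\le V_n-c(\|g_n\|^2+\|v_n\|^2).
\]
Proposition~\ref{prop:step}\eqref{s3} applies as before.
\end{proof}

\begin{rem}
Theorems~3.7 and~3.9 of \cite{MRV} assume that $\alpha_n\to\alpha$ and that
\[
\liminf\big((1-\alpha_n)\rho_n-\alpha_{n+1}(1-\alpha_{n+1})\rho_{n+1}-\alpha_{n+1}(1+\alpha_{n+1})\big)>0,
\]
for a bounded sequence with $\rho_n\le\psi_n/\lambda_n-1$ for large $n$. Along a subsequence realizing $\liminf\rho_n$, this gives $(1-\alpha)^2\liminf\rho_n>\alpha(1+\alpha)$. Hence Assumption~\ref{as:1} eventually holds with some $\rho$ for which $\alpha<\ba$. The weak convergence asserted in both theorems is thus a special case of Theorem~\ref{teo:general}.
\end{rem}

\subsection{Necessity of the criterion}
In the next theorem, the inertial sequence need not be monotone, convergent, or close to $\ba$.

\begin{teo}\label{teo:nec}
Let $\beta\in\,]0,+\infty]$, $\gamma>0$, $\zeta\in[0,1[$, $\nu\in\{0,2\zeta\}$, and $\lambda$ satisfy $\varepsilon<1-\zeta^2$ and $0<\lambda<\psi$, and set $\rho=\psi/\lambda-1$. Let $(\alpha_n)_{n\in\N}$ be nonnegative with $\limsup\alpha_n<1$, and suppose that \eqref{eq:N} fails. Then there are an instance of Problem~\ref{pro:main} with $S=\Id$, a linear kernel $M_n\equiv M$ satisfying Assumption~\ref{as:2} with these constants, and a point $z_{-1}=z_0$, for which the iterates of Algorithm~\ref{algo} do not converge weakly.
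\end{teo}

The orbit will be a superposition of rotations with angles proportional to $\theta_n\xi$, $\xi\in[0,1]$. Because the speed $\theta_n$ is nonincreasing, one pair of operators can generate the entire orbit. The excess of inertia injects energy. A damping $a_n$ removes this energy, and the resulting slack in the monotonicity inequalities lets an additional coordinate oscillate. We first select $\theta_n$ and $a_n$.

\begin{lem}\label{lem:schedule}
Suppose that \eqref{eq:N} fails, let $\overline e=\sup_n|e_n|$, and let $\delta\in\,]0,1[$. There are a positive nonincreasing sequence $(\theta_n)$ and a nonnegative sequence $(a_n)$ such that, for every $n\in\N$, the following hold.
\begin{enumerate}
\item\label{t1} $\sum_k\theta_k^4\le\delta^4$ and $\theta_{n+1}\ge(1-\delta)\theta_n$.
\item\label{t2} $a_n\le\overline e\,\theta_n^2$ and $\sum_ka_k=+\infty$.
\item\label{t3} $a_n+a_{n+1}\le\delta(1-\theta_{n+1}/\theta_n)$.
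\item\label{t4} $G_n:=\sum_{k<n}(e_k\theta_k^2-2t_{k+1}a_k)\le\delta$. Moreover, $|G_n|\le\delta$ whenever $\theta_{n+1}<\theta_n$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $\pi_n=E_{n+1}^*-E_n^*\in[0,\overline e]$ and $Z_n=E_n^*-E_n\ge0$, and note that $|Z_{n+1}-Z_n|\le\overline e$. Since \eqref{eq:N} fails, $E_n^*\to+\infty$. For the integers $j$ with $2^j\ge2\overline e$, let $N_j$ be the first index such that $E_{N_j}\ge2^j$. Then $E_{N_j}\le\frac32\,2^j$ and
\[
\sum_{N_j\le n<N_{j+1}}(E_n^*/n)^2\le8\cdot4^j/N_j.
\]
Hence $(2^j/\sqrt{N_j})_j\notin\ell^2$, so there is a positive sequence $(b_j)\in\ell^2$ with $\sum_jb_j2^j/\sqrt{N_j}=+\infty$. Define
\[
\varphi_n=\max\{b_j/\sqrt{N_j}: N_j>n\}\qquad\text{and}\qquad f_n=\big(\varphi_n^{-1}+E_n^*+E_{n+1}^*\big)^{-1}.
\]
The sequence $(f_n)$ is nonincreasing and $\sum_nf_n^2\le\sum_jb_j^2$. On the block $N_{j-1}\le n<N_j$, we have $f_n\ge\frac14\min\{b_j/\sqrt{N_j},2^{-j}\}$, and the sum of the $\pi_n$ is at least $2^{j-2}$. Therefore $\sum_nf_n\pi_n=+\infty$. If $f_{n+1}<f_n$, then $Z_{n+1}=0$ or $Z_{n+2}=0$. Thus
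\begin{equation}\label{eq:record}
f_{n+1}<f_n\quad\Longrightarrow\quad Z_{n+1}\le\overline e.
\end{equation}

To remove abrupt drops, set $\widetilde f_0=f_0$ and $\widetilde f_{n+1}=\max\{f_{n+1},(1-\delta)\widetilde f_n\}$. This is a nonincreasing majorant of $(f_n)$. If $\widetilde f_{n+1}>f_{n+1}$, then $\widetilde f_{n+1}\le(\widetilde f_n-\widetilde f_{n+1})/\delta$, so $\sum_n(\widetilde f_n-f_n)<+\infty$. For $\iota>0$, define
\[
\theta_n^2=\iota\widetilde f_n\qquad\text{and}\qquad a_n=\frac{\iota f_n\pi_n}{2t_{n+1}}.
\]
Assertions \eqref{t1} and \eqref{t2} hold for small $\iota$.

The sequence $\chi_n=f_n(\pi_n+\pi_{n+1})$ is bounded and $f_n/f_{n+1}\ge1+\chi_n$. Hence
\[
2(1-\theta_{n+1}/\theta_n)\ge1-\widetilde f_{n+1}/\widetilde f_n\ge\min\{\delta,\chi_n/(1+\chi_n)\}\ge c\chi_n,
\]
with $c$ independent of $\iota$. Since $a_n+a_{n+1}\le\iota\chi_n$, assertion \eqref{t3} holds for small $\iota$.

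Finally, summation by parts gives
\[
G_n/\iota=\sum_{k<n}e_k(\widetilde f_k-f_k)-\sum_{k<n}(f_k-f_{k+1})Z_{k+1}-f_nZ_n.
\]
Both sums are bounded, the second one by \eqref{eq:record}. Suppose that $\theta_{n+1}<\theta_n$ and let $k\le n$ be the last index with $\widetilde f_k=f_k$. Then $f_{k+1}<f_k$ and $\widetilde f_n=(1-\delta)^{n-k}f_k$. By \eqref{eq:record}, $f_nZ_n\le f_0\overline e(1-\delta)^{n-k}(n-k+2)$, which is bounded. This proves \eqref{t4} for small $\iota$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:nec}]
\emph{Step 1: reduction to two quadratic forms.}
Let $\mathcal K$ be a real Hilbert space, let $\HH=\mathcal K\times\mathcal K$, identify $\mathcal K$ with $\mathcal K\times\{0\}$, and let $J(x,x')=(-x',x)$. Take
\[
\gamma M=(1+\zeta)\Id\ \text{ if }\nu=2\zeta,\qquad\gamma M=\Id+\zeta J\ \text{ if }\nu=0,\qquad\text{and}\qquad R=(\gamma M)^{-1}.
\]
For $u,y\in\mathcal K$ we have $\scal{Ru}{y}=\kappa_1\scal uy$ and $\|Ru\|^2=\kappa_2\|u\|^2$. Here $\kappa_1=(1+\zeta)^{-1}$ and $\kappa_2=\kappa_1^2$ in the first case, and $\kappa_1=\kappa_2=(1+\zeta^2)^{-1}$ in the second. In both cases $\psi=2\kappa_1-\varepsilon\kappa_2$. Put $\kappa=(\kappa_2-\kappa_1\psi)/2$ and, for $(y,u,w)\in\mathcal K^3$,
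\[
F_1=\scal uy-\tfrac\psi2\|u\|^2,\qquad F_2=\scal w{y-\kappa_1u}-\|u\|^2.
\]
Expanding the inner products gives
\begin{align*}
\B_A(y,u,w)&:=\scal{u-\varepsilon(Ru+\kappa w)}{y-Ru}=(1-\varepsilon\kappa_1)F_1-\varepsilon\kappa F_2,\\
\B_C(y,u,w)&:=\scal{Ru+\kappa w}{y}-\tfrac12\|Ru+\kappa w\|^2=\kappa_1F_1+\kappa F_2-\tfrac12\kappa^2\|w\|^2.
\end{align*}
Let $\B$ denote either form. It has no term in $\|y\|^2$, and its coefficient $b$ of $\scal uy$ is positive.

It suffices to find a sequence $(z_n)$ in $\mathcal K$ that does not converge weakly, and triples $Y_n=(y_n,u_n,w_n)\in\mathcal K^3$, such that
\begin{equation}\label{eq:orbit}
z_{-1}=z_0,\qquad y_n=z_n+\alpha_n(z_n-z_{n-1}),\qquad z_{n+1}=y_n-\lambda u_n,
\end{equation}
and such that $\B(Y_n)\ge0$ and $\B(Y_n-Y_m)\ge0$ for both forms and all $m,n$. Indeed, set $x_n=y_n-Ru_n$ and $y_n^*=\varepsilon(Ru_n+\kappa w_n)/\gamma$. The pairs $(x_n,u_n/\gamma-y_n^*)$, together with $(0,0)$, form a monotone set. The pairs $(y_n,y_n^*)$, together with $(0,0)$, form the graph of a $\beta$-cocoercive map. Extend them to $A$ and $C$ by Lemma~\ref{lem:ext}, taking $C=0$ if $\beta=+\infty$. Then $0$ is a solution, $(M-C)y_n\in(M+A)x_n$, and $\gamma(My_n-Mx_n)=u_n$. Hence \eqref{eq:orbit} is an orbit of Algorithm~\ref{algo}.

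We shall use the real polynomial
\[
\Pi(X)=1+\tfrac12\psi X-\tfrac12(1-\varepsilon\kappa_1)\kappa X^2-\tfrac12\varepsilon\kappa^2X^3.
\]
Regard $\mathbb C$ as a real Hilbert space and let $X\in i\R$. At the triple $(\Pi(X),X,-X^2)$ we have $F_1=\frac12\varepsilon\kappa^2|X|^4$ and $F_2=\frac12(1-\varepsilon\kappa_1)\kappa|X|^4$. Therefore, for both forms,
\begin{equation}\label{eq:null}
(\forall X\in i\R)\quad\B(\Pi(X),X,-X^2)=0.
\end{equation}

\emph{Step 2: a superposition of rotations.}
Let $\delta>0$ be small and take $(\theta_n)$ and $(a_n)$ from Lemma~\ref{lem:schedule}; in particular, $\theta_0\le\delta$. In the rest of the proof, the constants do not depend on $\delta$, $m$, or $n$. In formulas involving $\xi$, the symbol $O(h)$ stands for a holomorphic function on $\mathbb D$ bounded by $Kh$. This class is stable under conjugation on the real axis, since $\overline{f(\overline\xi)}$ is holomorphic when $f$ is. Set
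\[
X_n=-\frac{i\theta_n\xi}\lambda,\qquad U_n=\frac{X_n}{\Pi(X_n)}+\frac{a_n\xi^2}\lambda,\qquad\Omega_n=-\frac{X_n^2}{\Pi(X_n)}.
\]
Define functions of $\xi$ by \eqref{eq:orbit}, with $z_0=1$, $u_n=U_ny_n$, and $w_n=\Omega_ny_n$. Then $z_n=z_{n-1}e^{L_n}$ and $y_n=z_ne^{\Lambda_n}$, where $L_0=0$ and
\[
\Lambda_n=\log(1+\alpha_n-\alpha_ne^{-L_n}),\qquad\Theta_n=\log(1-\lambda U_n),\qquad L_{n+1}=\Lambda_n+\Theta_n.
\]
These are real power series in $i\xi$, so on the real axis their even part is their real part. Denoting even and odd parts by superscripts and using $\psi/\lambda=1+\rho$, we have
\begin{gather*}
\Theta_n^{\rm o}=i\theta_n\xi+O(\theta_n^3),\qquad\Theta_n^{\rm e}=-\big(\tfrac12\rho\theta_n^2+a_n\big)\xi^2+O(\theta_n^4),\\
\Lambda_n=\alpha_nL_n-\tfrac12\alpha_n(1+\alpha_n)L_n^2+\cdots.
\end{gather*}
The geometric decay of the products $\alpha_k\cdots\alpha_{n-1}$ and Lemma~\ref{lem:schedule}\eqref{t1} show that, for $1\le j\le4$,
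\begin{equation}\label{eq:stable}
h_0=0\ \text{ and }\ |h_{k+1}-\alpha_kh_k|\le\theta_k^j\ \text{ for }k<n\quad\Longrightarrow\quad|h_n|\le K\theta_n^j.
\end{equation}
Since $|L_{n+1}-\alpha_nL_n|\le K(\theta_n+|L_n|^2)$, induction and \eqref{eq:stable} give $L_n=O(\theta_n)$, which also justifies the logarithms. We apply \eqref{eq:stable} three more times. The even part of the recursion gives $L_n^{\rm e}=O(\theta_n^2)$. Hence $(L_n^2)^{\rm o}=O(\theta_n^3)$ and $(L_n^3)^{\rm e}=O(\theta_n^4)$. The odd part, and then the even part again, give
\[
L_n^{\rm o}=il_n\xi+O(\theta_n^3)\qquad\text{and}\qquad L_n^{\rm e}=T_n\xi^2+O(\theta_n^4),
\]
where $il_n$ and $T_n$ are the first two Taylor coefficients of $L_n$. They satisfy $l_0=T_0=0$ and
\begin{equation}\label{eq:coef}
l_{n+1}=\alpha_nl_n+\theta_n,\qquad T_{n+1}=\alpha_nT_n+\tfrac12\big(\alpha_n(1+\alpha_n)l_n^2-\rho\theta_n^2\big)-a_n.
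\end{equation}
The numbers $h_n=l_n-s_n\theta_n$ obey $h_{n+1}=\alpha_nh_n+s_{n+1}(\theta_n-\theta_{n+1})$. Thus $\sum_n|h_n|\le K\theta_0$ and $\sum_n|l_n^2-s_n^2\theta_n^2|\le K\theta_0^2$. Consequently,
\[
\sum_{k\le n}T_k=\sum_{k<n}t_{k+1}(T_{k+1}-\alpha_kT_k)-(t_n-1)T_n=\tfrac12G_n+O(\theta_0^2).
\]
Now $\log y_n=\sum_{k\le n}L_k+\Lambda_n$ vanishes at $0$, and $\log(y_{k+1}/y_k)=\Theta_k+\Lambda_{k+1}$. By the Schwarz lemma we obtain, for $m<n$,
\begin{equation}\label{eq:log}
(\log y_n)^{\rm e}=\xi^2\big(\tfrac12G_n+O(\delta)\big)\qquad\text{and}\qquad\log(y_n/y_m)=i\tau\xi+\xi^2O(\theta_m\tau),
\end{equation}
where
\[
\tau=\tau_{m,n}:=\sum_{k=m}^{n-1}(\theta_k+\alpha_{k+1}l_{k+1})\ge\sum_{k=m}^{n-1}\theta_k.
\]
By Lemma~\ref{lem:schedule}\eqref{t3}--\eqref{t4}, on $[0,1]$ we have $|y_n|\le1+K\delta$ for all $n$, and $\big||y_n|-1\big|\le K\delta$ if $a_n>0$.

\emph{Step 3: the inequalities between iterates.}
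View the functions above as elements of $L^2(\mu;\mathbb C)$, with the real inner product $\re\int f\overline g\,d\mu$. We claim that, for small $\delta$ and $m<n$,
\begin{equation}\label{eq:claim}
\B(Y_n)\ge ca_n\qquad\text{and}\qquad\B(Y_n-Y_m)\ge c(a_m+a_n)\min\{1,\tau^2\}.
\end{equation}
Let $\mathsf B$ be the Hermitian form on $\mathbb C^3$, linear in its first argument, that has the same matrix as $\B$. Put $\mathbf f_n=(1,U_n,\Omega_n)$, so that $Y_n=y_n\mathbf f_n$. By \eqref{eq:null}, on $[0,1]$,
\begin{equation}\label{eq:diag}
\mathsf B(\mathbf f_n,\mathbf f_n)=(b/\lambda)a_n\xi^2(1+O(\delta)).
\end{equation}
This proves the first inequality in \eqref{eq:claim}, for every $n\in\N$.

For the second one, put $d=\theta_m-\theta_n$ and $a=a_m+a_n$. Lemma~\ref{lem:schedule} gives
\begin{equation}\label{eq:small}
\theta_ma\le2\delta d,\qquad d\le\delta\min\{1,\tau\},\qquad a^2\le K\theta_m^2a\le K\delta d\min\{1,\tau\}.
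\end{equation}
If $d=0$, then $a=0$ and $\mathbf f_m=\mathbf f_n$, so $\B(Y_n-Y_m)=0$. Suppose that $d>0$, and set $\Gamma=y_n\overline{y_m}$ and $\mathbf h=\mathbf f_n-\mathbf f_m$. Then $\B(Y_n-Y_m)=\mathcal I_1+\mathcal I_2$, where
\begin{align*}
\mathcal I_1&=\sum_{k\in\{m,n\}}\int\mathsf B(\mathbf f_k,\mathbf f_k)\big(|y_k|^2-\re\Gamma\big)\,d\mu,\\
\mathcal I_2&=\int\big(\mathsf B(\mathbf h,\mathbf h)\re\Gamma+2\im\mathsf B(\mathbf h,\mathbf f_m)\im\Gamma\big)\,d\mu.
\end{align*}
The definitions of $U_n$ and $\Omega_n$ show that
\[
\lambda\mathbf h=\big(0,\ id\xi+(a_n-a_m)\xi^2+\xi^2O(\theta_md),\ \xi^2O(\theta_md)\big),\qquad\mathbf f_m=\big(1,\ \xi O(\theta_m),\ \xi O(\theta_m)\big).
\]
The term $(a_n-a_m)\xi^2$ is real on $[0,1]$. Hence \eqref{eq:small} gives
\begin{equation}\label{eq:off}
2\im\mathsf B(\mathbf h,\mathbf f_m)=(b/\lambda)d\xi+\xi^2O(\delta d),\qquad\mathsf B(\mathbf h,\mathbf h)=\xi^2O(\delta d\min\{1,\tau\}).
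\end{equation}
Since $d>0$, some index $k$ with $m\le k<n$ satisfies $\theta_{k+1}<\theta_k$, and then $|G_k|\le\delta$. Comparing $y_m$ with $y_k$ in \eqref{eq:log}, we obtain
\begin{equation}\label{eq:amp}
(\log y_m)^{\rm e}=\xi^2O(\delta+\delta\tau).
\end{equation}

Suppose that $\tau\le1$. By \eqref{eq:log} and \eqref{eq:amp}, on $[0,1]$ both $|y_m|$ and $|y_n|$ are within $K\delta$ of $1$, and
\[
\im\Gamma\ge c\tau\xi,\qquad|y_k|^2-\re\Gamma\ge c\tau^2\xi^2-K\theta_m\tau\quad(k\in\{m,n\}).
\]
It follows from \eqref{eq:diag}--\eqref{eq:off} that $\mathcal I_1\ge ca\tau^2-K\delta d\tau$ and $\mathcal I_2\ge(c-K\delta)d\tau$.

Suppose that $\tau\ge1$. By \eqref{eq:log} and \eqref{eq:amp}, $\Gamma=\exp\big(i\tau(\xi+\xi^2O(\delta))\big)$ on $[0,1]$, where also $|\Gamma|\le5/4$. Lemma~\ref{lem:osc}, \eqref{eq:diag}, and \eqref{eq:off} give $\mathcal I_1\ge(c-K\delta)a$ and $\mathcal I_2\ge(c-K\delta)d\tau^{-3}$.

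In both cases \eqref{eq:claim} holds once $\delta$ is small enough. We fix such a $\delta$.

\emph{Step 4: an oscillating coordinate.}
Define real sequences $(\check z_n)$ and $(\check y_n)$ by \eqref{eq:orbit}, with $\check z_0=0$ and $\check u_n=\pm a_n$. The numbers $p_n=\check z_n+(t_n-1)(\check z_n-\check z_{n-1})$ satisfy $p_{n+1}-p_n=-\lambda t_{n+1}\check u_n$. Choose the signs so that $p_n$ rises until it exceeds $1$, then falls until it is negative, and so on. Since $\sum_na_n=+\infty$, the direction changes infinitely often. By \eqref{eq:stable}, $|\check z_n-\check z_{n-1}|\le K\theta_n^2\to0$. Hence $(\check z_n)$ is bounded and does not converge.

Set $\check Y_n=(\check y_n,\check u_n,0)$. Since $\sum_{k=m}^{n-1}\theta_k^2\le\tau^2$, we have $|\check y_n-\check y_m|+|\check u_n-\check u_m|\le K\min\{1,\tau^2\}$. As $\B$ has no term in $\|y\|^2$,
\[
|\B(\check Y_n)|\le Ka_n\qquad\text{and}\qquad|\B(\check Y_n-\check Y_m)|\le K(a_m+a_n)\min\{1,\tau^2\}.
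\]
Take $\mathcal K=L^2(\mu;\mathbb C)\times\R$ and a small $\iota>0$. By \eqref{eq:claim}, the points $(z_n,\iota\check z_n)$ and the triples $(Y_n,\iota\check Y_n)$ meet all the requirements of Step~1.
\end{proof}

\subsection{Analyzing the inertial parameters}
Fix constants $(\beta,\gamma,\zeta,\nu,\lambda)$ as in Theorem~\ref{teo:nec}. We call $(\alpha_n)_{n\in\N}$ \emph{admissible} if Algorithm~\ref{algo} converges weakly to a solution for every instance of Problem~\ref{pro:main}, every affine kernel $M_n\equiv M$ satisfying Assumption~\ref{as:2} with these constants, and all starting points. In the following four classes, the necessary and the sufficient conditions coincide.

\begin{cor}\label{cor:exact}
Let $(\alpha_n)_{n\in\N}$ be nonnegative with $\limsup\alpha_n<1$.
\begin{enumerate}
\item\label{c1} A monotone sequence is admissible if and only if $\sum_n(\alpha_n-\ba)_+^2<+\infty$. In that case, convergence also holds for nonlinear and variable kernels.
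\item\label{c2} A sequence with $\alpha_n=\ba+o(n^{-1/2})$ is admissible if and only if \eqref{eq:N} holds.
\item\label{c3} Let $\alpha_n=\ba+p_n+\chi_n$, where $(p_n)$ is nonnegative and nonincreasing. Suppose that
\[
p_n+|\chi_n|=O(n^{-q})\quad\text{and}\quad\sum_{k<n}\chi_k=O(n^r),\qquad\text{with }\tfrac14<q\le\tfrac12\text{ and }0\le r<q.
\]
Then $(\alpha_n)$ is admissible if and only if $\sum_np_n^2<+\infty$.
\item\label{c4} There is $c_1>0$, depending only on $(\rho,\zeta,\varepsilon)$, such that an $N$-periodic sequence with $N\max_n|\alpha_n-\ba|^2\le c_1$ is admissible if and only if $\lim E_n/n\le0$.
\end{enumerate}
\end{cor}
\begin{proof}
By Theorem~\ref{teo:nec}, every admissible sequence satisfies \eqref{eq:N}.

\eqref{c1} Sufficiency is Theorem~\ref{teo:general}. Suppose that the series diverges. If $\lim\alpha_n>\ba$, then $e_n$ has a positive limit and \eqref{eq:N} fails. Otherwise $(\alpha_n)$ decreases to $\ba$. Then $s_n\ge\bs(1-\ba^{\,n})$, so $e_n\ge\alpha_n-\ba-K\ba^{\,n}$. Hence $E_n\ge n(\alpha_n-\ba)-K$, and \eqref{eq:N} fails again.

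\eqref{c2} By \eqref{eq:dev}, $\omega_n$ and $e_n$ are $o(n^{-1/2})$. Under \eqref{eq:N}, the choice in Lemma~\ref{lem:hardy} satisfies $W_n=o(\sqrt n)$, so Theorem~\ref{teo:main}\eqref{m1} applies.

\eqref{c3} By \eqref{eq:dev}, $\omega_n$ and $t_n-\bs$ are $O(n^{-q})$, and
\[
s_n-\bs=\bs^2(\alpha_n-\ba)+\bs(s_n-s_{n+1})+O(n^{-2q}).
\]
Linearizing \eqref{eq:excess}, we find constants $K_1,K_2>0$ such that
\[
e_n=K_1(p_n+\chi_n)+K_2(s_n-s_{n+1})+O(n^{-2q}).
\]
For large $K$, the sequence $W_n=K(n+1)^r-K_1\sum_{k<n}\chi_k+K_2s_n$ is nonnegative, and
\[
e_n+W_{n+1}-W_n=K_1p_n+O(n^{r-1}+n^{-2q}),\qquad\omega_n(1+W_n)\to0.
\]
If $(p_n)\in\ell^2$, Theorem~\ref{teo:main}\eqref{m1} applies. Conversely, $K_1np_n\le E_n+O(n^\vartheta)$ for some $\vartheta<1/2$, so \eqref{eq:N} implies that $(p_n)\in\ell^2$.

\eqref{c4} Let $h=\max_n|\alpha_n-\ba|$. The sequence $(t_n)$ is periodic, and $(s_n)$ approaches a periodic sequence geometrically. Hence $e_n$ differs by a geometrically decaying term from a periodic sequence $e_n'$, whose mean is $e'=\lim E_n/n$. Moreover, $|e_n'|\le Kh$ and $\limsup\omega_n\le Kh$, with $K$ independent of $N$. If $e'>0$, then \eqref{eq:N} fails. If $e'\le0$, then \eqref{eq:W} holds with $\eta_n=|e_n-e_n'|$ and
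\[
W_n=2KNh-\sum_{k<n}(e_k'-e')\in[0,4KNh].
\]
Theorem~\ref{teo:main}\eqref{m1} applies when $Nh^2$ is small enough.
\end{proof}

For example, $\ba+(n+1)^{-p}$, with $p>0$, is admissible exactly when $p>1/2$. A sequence equal to $\ba+n^{-1/3}\sin\sqrt n$ for large $n$ is admissible by assertion \eqref{c3}, with $q=1/3$ and $r=1/6$. In the latter case the positive part of $\alpha_n-\ba$ is not square-summable.

\begin{rem}\label{rem:two}
Theorem~\ref{teo:main} needs the constant step-size. Consider the proximal algorithm, that is, $C=0$, $\zeta=0$, and $\lambda=1$, for which $\rho=1$ and $\ba=1/3$. Let $\alpha_{2k}=a$ and $\alpha_{2k+1}=b$. Then
\[
t_{2k+1}=\lim_js_{2j}=\frac{1+b}{1-ab}\qquad\text{and}\qquad t_{2k}=\lim_js_{2j+1}=\frac{1+a}{1-ab}.
\]
By Corollary~\ref{cor:exact}\eqref{c4}, for $(a,b)$ near $(1/3,1/3)$ the sequence is admissible if and only if
\begin{equation}\label{eq:two}
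2(1+a)(1+b)(a+b+3ab-1)\le(1-ab)(a-b)^2.
\end{equation}
Arbitrarily close to $(1/3,1/3)$, this region contains open sets of pairs with $a+b+3ab>1$. All such pairs have mean $(a+b)/2>1/3$.

For one of these pairs, let $A$ be multiplication by $-i$ on $\mathbb C$ and use the alternating step-sizes $\gamma_n=\theta(1-\alpha_n)$. At $\theta=0$, the two-step iteration matrix has the simple eigenvalues $1$ and $ab$. For small $\theta$, the eigenvector associated with the eigenvalue near $1$ generates an orbit for which $\log(z_n/z_{n-1})=il_n+T_n+O(\theta^3)$ is $2$-periodic. Its coefficients solve \eqref{eq:coef} with $\theta_n=\gamma_n$ and $a_n=0$, so $l_n\equiv\theta$. Up to $O(\theta^3)$, the logarithm of the modulus of this eigenvalue is therefore
\[
T_0+T_1=\frac{\theta^2}2\sum_{n=0}^1t_{n+1}(3\alpha_n-1)=\theta^2\,\frac{a+b+3ab-1}{1-ab}>0.
\]
Hence the orbit is unbounded for small $\theta>0$, although Assumption~\ref{as:1} holds. In particular, no argument based only on $\sigma_n\ge0$ can reach the region \eqref{eq:two}.
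\end{rem}

The sequence $\ba+(n+1)^{-1/2}$ is not admissible. Our last result shows that no affine problem detects this, which explains the nonlinear construction in Theorem~\ref{teo:nec}.

\begin{prop}\label{prop:affine}
In the context of Problem~\ref{pro:main} and Assumption~\ref{as:2}, suppose that $M_n\equiv M$, $C$, and the graph of $A$ are affine, and that $\alpha_n=\ba+O(n^{-1/2})$. Then the iterates of Algorithm~\ref{algo} converge strongly to a solution.
\end{prop}
\begin{proof}
After a translation, $z=0$ is a solution and $g_n=(R-\Id)y_n/(1+\rho)$ for a linear operator $R$ whose fixed points are the solutions. Proposition~\ref{prop:step}\eqref{s1} says that $\|R\|\le1$. Write $z_n=p_n(R)z_0+\widetilde p_n(R)z_{-1}$ with real polynomials $p_n$ and $\widetilde p_n$.

Consider first the same recurrence in $\mathbb C$, with a scalar $|R|\le1$, and put $\theta=|R-1|/(1+\rho)$. Proposition~\ref{prop:energy}\eqref{e1} applies, since its proof uses only $\sigma_n\ge0$. We have $|g_n|=\theta|y_n|$ and $H_n\le K(|y_n|^2+|r_n|^2)$, so \eqref{eq:coer} and \eqref{eq:quartic} give $\theta^4H_n\le K(D_n+D_{n+1})$. By \eqref{eq:dev} and \eqref{eq:ehat}, $\widehat e_n=O(n^{-1/2})$. For a small $\delta>0$ and $V_n=H_n-\delta D_n\ge H_n/2$, inequality \eqref{eq:descent} then yields
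\[
V_{n+1}\le\big(1+Kn^{-1/2}\theta^2-c\theta^4\big)V_n
\]
for large $n$. Hence, uniformly on the unit disc,
\[
|p_n(R)|^2+|\widetilde p_n(R)|^2\le K\exp\big(K\sqrt n\,\theta^2-cn\theta^4\big).
\]
Thus the polynomials are uniformly bounded, and their products with $R-1$ tend uniformly to $0$.

Von Neumann's inequality \cite{vN} states that $\|p(R)\|\le\max_{|x|\le1}|p(x)|$ for every polynomial $p$ and every Hilbert space contraction $R$. Consequently, in $\HH$, the operators $p_n(R)$ and $\widetilde p_n(R)$ tend strongly to $0$ on the closure of the range of $\Id-R$. The orthogonal complement of this subspace is the fixed point set of $R$. There the recurrence reads $v_{n+1}=\alpha_nv_n$, so it converges.
\end{proof}

\section{Particular cases}\label{sec:cases}
We now apply the results to the splitting methods of the introduction.

\begin{pro}\label{pro:pd}
Let $\mathcal G$ be a real Hilbert space, let $A_0\colon\HH\to2^\HH$ and $B\colon\mathcal G\to2^{\mathcal G}$ be maximally monotone, and let $L\colon\HH\to\mathcal G$ be bounded and linear. Let $C\colon\HH\to\HH$ be $\beta$-cocoercive and let $D\colon\HH\to\HH$ be monotone and $\ell$-Lipschitz. Assuming that such a pair exists, find $(x,u)$ with
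\[
0\in(A_0+C+D)x+L^*u\qquad\text{and}\qquad0\in B^{-1}u-Lx.
\]
\end{pro}

\begin{itemize}
\item \underline{\textbf{Forward-Backward-Half-Forward}}: Let $B=0$ and $L=0$. With $A=A_0+D$, $S=\Id$, and $M=\Id/\gamma-D$, iteration \eqref{eq:alg} becomes
\[
\left\lfloor\begin{array}{l}
y_n=z_n+\alpha_n(z_n-z_{n-1}),\\
x_n=(\Id+\gamma A_0)^{-1}\big(y_n-\gamma(C+D)y_n\big),\\
z_{n+1}=(1-\lambda)y_n+\lambda\big(x_n-\gamma(Dx_n-Dy_n)\big).
\end{array}\right.
\]
Assumption~\ref{as:2} holds with $\zeta=\gamma\ell$ and $\nu=0$, provided that
\[
\frac\gamma{2\beta}+\gamma^2\ell^2<1\qquad\text{and}\qquad0<\lambda<\psi=\frac{2-\gamma/(2\beta)}{1+\gamma^2\ell^2}.
\]
The example in Theorem~\ref{teo:nec} has this form, with $D=-\ell J$ and $A_0=A+\ell J$. Hence \eqref{eq:N} is necessary for FBHF itself. All four equivalences of Corollary~\ref{cor:exact} hold over the problems with affine $D$, which include the affinely constrained problems of \cite[Section~5.1]{MRV}. The first equivalence holds over all monotone and $\ell$-Lipschitz operators $D$.

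\item \underline{\textbf{Forward-Backward and Forward-Backward-Forward}}: These are the cases $\ell=0$ and $\beta=+\infty$, and the same conclusions apply. For FB the kernel is always linear, so the four equivalences require no restriction on the problem.

\item \underline{\textbf{Primal-dual methods}}: Let the primal and dual step-sizes $\tau$ and $\sigma$ satisfy $\tau/(2\beta)+\tau^2\ell^2+\sigma\tau\|L\|^2<1$. The proof of \cite[Theorem~4.3]{MRV} identifies the relaxed and inertial FPDHF method for Problem~\ref{pro:pd} with \eqref{eq:alg} on $\HH\times\mathcal G$. There $\gamma=\tau$, $\zeta=\tau\ell/\sqrt{1-\sigma\tau\|L\|^2}$, the cocoercivity constant is $\beta(1-\sigma\tau\|L\|^2)$, and
\[
M(x,u)=(x/\tau-Dx-L^*u,\ -Lx+\tau LDx+u/\sigma).
\]
For a constant $\lambda<\psi$, Theorem~\ref{teo:general} applies, and so does Theorem~\ref{teo:main}\eqref{m2} with $\nu=2\zeta$. Theorem~\ref{teo:main}\eqref{m1} applies when $D$ is affine, in particular to the Condat--V\~u and Chambolle--Pock algorithms. We claim only sufficiency for these methods.
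\end{itemize}

\section{Conclusions}\label{sec:concl}
With a constant step-size, the convergence of the relaxed and inertial NFB algorithm depends on the cumulative excess of inertia, in which positive and negative terms cancel. Condition \eqref{eq:N} is always necessary, and it is sufficient under the oscillation bounds of Theorem~\ref{teo:main}. This settles the case of monotone inertial sequences studied in \cite{MRV}, as well as three nonmonotone classes.

We have not characterized every inertial sequence: those that satisfy \eqref{eq:N} but oscillate too strongly for Theorem~\ref{teo:main} remain undecided in general. The constants $c_0$ and $c_1$ were not computed, and the counterexample is infinite-dimensional. For nonlinear kernels with $\nu=0$, we do not know whether cancellation occurs at the corresponding critical value.

\begin{thebibliography}{99}
\bibitem{AA} Alvarez, F., Attouch, H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. \textbf{9}, 3--11 (2001)
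\bibitem{AC1} Attouch, H., Cabot, A.: Convergence of a relaxed inertial forward-backward algorithm for structured monotone inclusions. Appl. Math. Optim. \textbf{80}, 547--598 (2019)
\bibitem{AC2} Attouch, H., Cabot, A.: Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. Math. Program. \textbf{184}, 243--287 (2020)
\bibitem{BC} Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
\bibitem{BT} Bauschke, H.H., Tung, T.T.: Ces\`aro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491 (2026)
\bibitem{BSV} Bo\c t, R.I., Sedlmayer, M., Vuong, P.T.: A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs. J. Mach. Learn. Res. \textbf{24} (2023)
\bibitem{BD} Brice\~no-Arias, L.M., Davis, D.: Forward-backward-half forward algorithm for solving monotone inclusions. SIAM J. Optim. \textbf{28}, 2839--2871 (2018)
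\bibitem{BuiC} B\`ui, M.N., Combettes, P.L.: Warped proximal iterations for monotone inclusions. J. Math. Anal. Appl. \textbf{491}, 124315 (2020)
\bibitem{Gis} Giselsson, P.: Nonlinear forward-backward splitting with projection correction. SIAM J. Optim. \textbf{31}, 2199--2226 (2021)
\bibitem{HLP} Hardy, G.H., Littlewood, J.E., P\'olya, G.: Inequalities, 2nd edn. Cambridge University Press (1952)
\bibitem{IH} Iutzeler, F., Hendrickx, J.M.: A generic online acceleration scheme for optimization algorithms via relaxation and inertia. Optim. Methods Softw. \textbf{34}, 383--405 (2019)
\bibitem{LP} Lorenz, D.A., Pock, T.: An inertial forward-backward algorithm for monotone inclusions. J. Math. Imaging Vision \textbf{51}, 311--325 (2015)
\bibitem{MR} Marcavillaca, R.T., Rold\'an, F.: Inexact warped resolvent iterations. arXiv:2606.15426 (2026)
\bibitem{MFP} Maul\'en, J.J., Fierro, I., Peypouquet, J.: Inertial Krasnoselskii--Mann iterations. Set-Valued Var. Anal. \textbf{32} (2024). arXiv:2210.03791
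\bibitem{MRV} Maul\'en, J.J., Rold\'an, F., Vega, C.: Relaxed and inertial nonlinear forward-backward algorithm. arXiv:2507.18856 (2025)
\bibitem{vN} von Neumann, J.: Eine Spektraltheorie f\"ur allgemeine Operatoren eines unit\"aren Raumes. Math. Nachr. \textbf{4}, 258--281 (1951)
\bibitem{PR} Pesquet, J.-C., Rold\'an, F.: Nonlinear forward-backward algorithm for solving non-monotone+Lipschitz inclusions with applications to adjoint mismatch problems. arXiv:2608.22687 (2026)
\bibitem{Rol} Rold\'an, F.: Forward-primal-dual-half-forward algorithm for splitting four operators. J. Optim. Theory Appl. (2025)
\bibitem{Tseng} Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. \textbf{38}, 431--446 (2000)
\end{thebibliography}

\end{document}
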